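# A Short Conditional Convergence Proof, a Counterexample and a Repair for a Continuous Robust Controller of Uncertain MIMO Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the continuous robust controller of Bidikli, Tatlicioglu, Zergeroglu and Bayrak for multi-input multi-output (MIMO) systems whose input matrix has leading principal minors of known signs. The gain condition in their tracking theorem contains a constant $\gamma_2$, defined by an integral inequality along the closed-loop solution. For solutions that satisfy this inequality, we prove the theorem from one differential inequality, integrated once. The stronger reading, in which $\gamma_2$ is fixed beforehand and the linear gains are then taken large, is false: a two-input linear plant has a periodic error for a suitable, arbitrarily small constant drift. Finally, we show that a different continuous controller gives semi-global asymptotic tracking for the same class of plants, with no condition on the solution.

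## I. Introduction

Asymptotic tracking with a continuous input is well understood when the uncertain input matrix is symmetric and positive definite. Xian *et al.* [1] obtained it by integrating the sign of the error, and Patil *et al.* [2] proved exponential rates for controllers of this type. For non-symmetric matrices, the factorization of [3], [4] leaves a triangular coupling between the channels. In that setting, Chen *et al.* [5] proved ultimate boundedness. Wang and Behal [6] treated asymptotic tracking with two inputs and a parametrically uncertain input matrix.

Bidikli *et al.* [7] (see also the journal version [8]) studied
$$x^{(n)}=h(X)+g(X)\tau ,\qquad X=(x,\dot x,\dots,x^{(n-1)}),\quad x,\tau\in\mathbb R^m, \tag{1}$$
where $h$ and $g$ are uncertain and the leading principal minors of $g$ are non-zero with known signs. Their main result, Theorem 2 of [7], asserts semi-global asymptotic tracking. Its proof uses two Lyapunov analyses, a four-part splitting of the coupling, a five-term integral estimate and an augmented state. Its gain condition refers to the constant $\gamma_2$ of an integral inequality adapted from [9].

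The theorem can be read in two ways, and we settle both.

- If $\gamma_2$ is a constant for which the inequality holds along the solution, the theorem is true. Appendices A and B give a short proof that uses no lemma of [7]. The factorization, the ordering of the gains and the role of the inequality come from [7], and the integration of the sign term comes from [1].
- If $\gamma_2$ is a design constant chosen before the linear gains, the theorem is false (Theorem 4). We therefore do not prove this unconditional version.

We also recover the unconditional conclusion by changing the controller (Theorem 3). The new law is the super-twisting algorithm [10] in the multivariable form of [11], with a weighted norm. Uncertain input matrices have been treated for such algorithms with scalar gains [12] and through linear matrix inequalities [13]. Our proof uses a Lyapunov function of a kind familiar from [14], together with the classical diagonal scaling of a triangular matrix.

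Sections II and III set up the error system and the controllers. Section IV states the stability results, Section V gives the counterexample, and Section VI concludes. The proofs are in the appendices.

## II. Error System Development

We work in the setting of [7]. The functions $h$ and $g$ have locally Lipschitz first derivatives, which is the smoothness behind the mean value bounds of [7]. The reference $x_r$ and its first $n+1$ derivatives are bounded.

By [3], [4], a matrix with non-zero leading principal minors factors as $g=SDU$. Here $S$ is symmetric positive definite, $D$ is diagonal with entries $\pm1$, and $U$ is upper triangular with unit diagonal. The signs of the minors determine $D$, and $S,U$ are rational in the entries of $g$. Put
$$M\triangleq S^{-1},\qquad \Gamma\triangleq DUD,\qquad u\triangleq D\tau .$$
Then $\Gamma$ is also upper triangular with unit diagonal. As in [7], we assume $M\ge\underline m I$ for a constant $\underline m>0$.

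Let $\alpha=\operatorname{diag}(\alpha_i)>0$, and define
$$e_0\triangleq0,\quad e_1\triangleq x_r-x,\quad e_{i+1}\triangleq\dot e_i+e_i+e_{i-1}\quad(1\le i<n), \tag{2}$$
$$y\triangleq e_n,\qquad r\triangleq\dot y+\alpha y,\qquad \xi\triangleq(e_1,\dots,e_n),\qquad z\triangleq(\xi,r).$$
Thus $y=\sum_{j=0}^{n-1}a_je_1^{(j)}$ for constants $a_j$ with $a_{n-1}=1$. The vector $z$ is an invertible linear function of $(e_1,\dot e_1,\dots,e_1^{(n)})$, so the tracking objective is $z\to0$.

These definitions give $\dot\xi=A\xi+Br$ with constant $A,B$. The matrix $A$ is Hurwitz, since it is block triangular with diagonal blocks $-I+(\text{skew-symmetric})$ and $-\alpha$.

Differentiating (1) gives
$$M\dot r=F(z,t)-\Gamma\dot u, \tag{3}$$
where
$$F\triangleq M\Big(x_r^{(n+1)}+\sum_{j=0}^{n-2}a_je_1^{(j+2)}+\alpha\dot y-\dot h-\dot g g^{-1}(x^{(n)}-h)\Big).$$
On bounded sets of $z$, uniformly in $t$, the functions $F,\Gamma,M,\dot M$ are bounded and $F,\Gamma$ are Lipschitz in $z$.

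## III. Controller Formulation

Solutions are understood in the sense of Filippov [15]. For the measurable, locally bounded vector fields below, they exist locally and can be continued as long as they remain bounded.

### A. The Original Controller

With $K=\operatorname{diag}(k_i)>0$ and $C=\operatorname{diag}(C_i)>0$, the controller of [7] is
$$u=K\big(y-y(t_0)\big)+\int_{t_0}^t(K\alpha y+Cs),\qquad\text{so that}\qquad \dot u=Kr+Cs. \tag{4}$$
Here $s_i=\operatorname{sgn}y_i$ when $y_i\neq0$, and $|s_i|\le1$ always.

Let $\bar N\triangleq F(0,t)$ and $\Omega\triangleq\Gamma|_{z=0}-I$. Given bounds $|\bar N_i|\le\zeta_{\bar N_i}$ and $|\Omega_{i,j}|\le\zeta_{\Omega_{i,j}}$, put
$$b_i\triangleq\zeta_{\bar N_i}+\sum_{j>i}\zeta_{\Omega_{i,j}}C_j .$$
Since $\Omega$ is strictly upper triangular,
$$r^T\big(\bar N-(I+\Omega)Cs\big)\le\Lambda\triangleq\sum_{i=1}^m\big(b_i|r_i|-C_is_ir_i\big). \tag{5}$$

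### B. A Modified Controller

For $\lambda\ge1$ and $k>0$, let $Q\triangleq\operatorname{diag}(\lambda^{2(m-1)},\dots,\lambda^2,1)$ and $\rho\triangleq(y^TQy)^{-1/4}$, and set
$$u=kQ\Big(\rho y-(\rho y)(t_0)+\frac12\int_{t_0}^t\rho^2y\Big). \tag{6}$$
The function $\rho y$ extends continuously by $0$ at $y=0$, and $\rho^2y$ is bounded. Hence $\tau=Du$ is continuous. Like (4), this law uses only $X$, the reference and $D$.

## IV. Stability Analysis

Fix $\alpha>0$ and an arbitrary bounded set $\mathcal X$ of initial states $X(t_0)$. One estimate will give both boundedness and convergence for (4).

**Theorem 1 (Boundedness).** *For each $C$ there is $\kappa\ge1$ with the following property. If*
$$k_i\ge\kappa\Big(1+\sum_{j>i}k_j^2\Big),\qquad i=1,\dots,m, \tag{7}$$
*then every solution of (1), (4) starting in $\mathcal X$ exists for all $t\ge t_0$. The signals $X,x^{(n)},z,\dot z,\tau$ and the integral in (4) are bounded. Moreover, for a constant $V_0$,*
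$$\int_{t_0}^t\|z\|^2\le V_0+\int_{t_0}^t\Lambda\qquad\text{for all }t\ge t_0. \tag{8}$$

*Proof:* Appendix A.

**Remark 1.** In the notation of [7], $k_m=1+k_p$ and $k_i=1+k_p+k_{d,i}$ for $i<m$. Condition (7) says that $k_p,k_{d,m-1},\dots,k_{d,1}$ are taken large in this order. The proof in [7] needs the same ordering and the same quadratic growth; see its equations (43), (47) and (72).

**Theorem 2 (Asymptotic convergence).** *In the setting of Theorem 1, suppose that*
$$C_i\ge b_i\Big(1+\frac{\gamma_2}{\alpha_i}\Big),\qquad i=1,\dots,m, \tag{9}$$
*where $\gamma_1,\gamma_2\ge0$ are constants for which the solution satisfies*
$$\int_{t_0}^t|\dot y_i|\le\gamma_1+\gamma_2\int_{t_0}^t|y_i|+|y_i(t)|\qquad\text{for all }i\text{ and }t\ge t_0. \tag{10}$$
*Then $e_1^{(j)}(t)\to0$ as $t\to\infty$, for $j=0,\dots,n$.*

*Proof:* Appendix B.

Condition (9) is exactly (53)–(54) of [7], and (10) is inequality (51), which defines $\gamma_2$ there. The restriction $\alpha_i\ge\frac12$ of [7] is not needed, and $\kappa$ does not depend on $\gamma_1$.

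**Remark 2.** Lemma 1 of [7] asserts that (10) holds for some constants whenever $y$ and $\dot y$ are bounded. This is incorrect. The function $f(t)=\sin(t^2)/t$ and its derivative are bounded on $[1,\infty)$, and $\int_1^t|f|\le\ln t$. However, $|\dot f|\ge2\cos^2(t^2)-t^{-2}$, so $\int_1^t|\dot f|\ge t-O(1)$. The $\gamma_2$ constructed in [7] depends on the solution and on $t$. For this reason (10) appears among the hypotheses of Theorem 2.

The modified controller needs no such hypothesis.

**Theorem 3 (Convergence of the modified controller).** *Choose $\lambda$ large enough, and then $k$ large enough. Every solution of (1), (6) starting in $\mathcal X$ exists for all $t\ge t_0$, and $X,x^{(n)},z,\tau$ and the integral in (6) are bounded. The error $y$ vanishes after a finite time, and $e_1^{(j)}(t)\to0$ for $j=0,\dots,n$.*

*Proof:* Appendix C.

## V. A Counterexample

Take $m=2$, any $n\ge1$, $x_r\equiv0$, and the plant
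$$x^{(n)}=h_0-\sum_{j=0}^{n-2}a_jx^{(j+1)}+g\tau,\qquad g=\begin{bmatrix}1&1\\-1&0\end{bmatrix}=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}\begin{bmatrix}1&2\\0&1\end{bmatrix}, \tag{11}$$
where $h_0$ is an unknown constant vector. Both leading minors equal $1$, and $D=I$, $\bar N=0$, $\Omega_{1,2}=2$. The error system (3) does not depend on $h_0$, which affects only the initial value $r(t_0)$.

**Theorem 4 (Periodic error).** *Fix $\alpha>0$ and $C_1>C_2>0$. There is $R$ with the following property. Whenever $k_2\ge1$ and $k_1\ge Rk_2$, there are $h_0$ and $X(t_0)$, both of norm $O(1/k_1)$, for which (11), (4) has a solution whose error $y$ is periodic and not identically zero.*

*Proof:* Appendix D.

Whatever value is assigned to $\gamma_2$, condition (9) forces $C_1\ge2C_2$ for this plant. Condition (7) gives $k_1\ge Rk_2$ once $k_2\ge R$. So for every admissible $C$, all sufficiently large gains satisfying (7) leave a non-convergent solution. Its initial value $z(t_0)$ tends to zero as the gains grow. Hypothesis (10) therefore cannot be removed from Theorem 2.

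## VI. Conclusion

The tracking theorem of [7] has a short proof when its constant $\gamma_2$ is tied to the solution by (10). Without that tie, the controller keeps the signals bounded but can fail to track, even for a linear plant and a zero reference. The continuous law (6) achieves semi-global asymptotic tracking under the assumptions of Section II alone.

## Appendix A. Proof of Theorem 1

Let $P>0$ solve $A^TP+PA=-2I$, and put
$$V\triangleq\xi^TP\xi+\tfrac12r^TMr .$$
Since $\tau(t_0)=0$, there is $V_0>0$, independent of $K$, with $V(t_0)\le V_0$ on $\mathcal X$.

In the region $V\le2V_0$ the vector $z$ is bounded. Hence there is $L$, independent of $K$, such that in this region
$$V\le L\|z\|^2,\qquad|\Gamma_{i,j}|\le L,\qquad\Lambda\le L\|r\|,$$
$$\big\|2B^TP\xi+\tfrac12\dot Mr+(F-\bar N)-(\Gamma-I-\Omega)Cs\big\|\le L\|z\| .$$
By (3)–(5), almost everywhere,
$$\dot V\le-2\|\xi\|^2+L\|r\|\|z\|-r^T\Gamma Kr+\Lambda .$$

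Take $\kappa\triangleq m+2+L^2+L^3/V_0$. From $|\Gamma_{i,j}k_jr_ir_j|\le L^2k_j^2r_i^2+r_j^2$ and (7),
$$r^T\Gamma Kr\ge\sum_i\Big(k_i-m-L^2\sum_{j>i}k_j^2\Big)r_i^2\ge(\kappa-m)\|r\|^2 .$$
Together with $L\|r\|\|z\|\le\|z\|^2+L^2\|r\|^2$, this yields
$$\dot V\le-\|z\|^2-\frac{L^3}{V_0}\|r\|^2+\Lambda . \tag{12}$$

The last two terms sum to at most $V_0/(4L)$. When $V_0\le V\le2V_0$, we have $\|z\|^2\ge V_0/L$, so $\dot V<0$. Thus $V$ never exceeds $V_0$.

It follows that $z$, $X$, $x^{(n)}$ and $\tau=g^{-1}(x^{(n)}-h)$ are bounded. By (3) and (4), so are $\dot z$ and the integral in (4), and the solution exists for all time. Integrating (12) gives (8). ∎

## Appendix B. Proof of Theorem 2

Since $\dot y_i=0$ almost everywhere on $\{y_i=0\}$, we have $s_ir_i=\frac{d}{dt}|y_i|+\alpha_i|y_i|$ almost everywhere. Also $|r_i|\le|\dot y_i|+\alpha_i|y_i|$. Therefore (10) gives
$$\int_{t_0}^t\big(b_i|r_i|-C_is_ir_i\big)\le b_i\gamma_1+C_i|y_i(t_0)|-(C_i-b_i)|y_i(t)|-\big(C_i\alpha_i-b_i\alpha_i-b_i\gamma_2\big)\int_{t_0}^t|y_i| .$$
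By (9), both subtracted terms are non-negative. So (8) shows that $z$ is square integrable. It is also Lipschitz, by Theorem 1. A square integrable Lipschitz function on $[t_0,\infty)$ tends to zero (Barbalat's lemma), so $z\to0$. ∎

## Appendix C. Proof of Theorem 3

Put
$$\omega\triangleq\|y\|^{1/2},\qquad\sigma\triangleq\dot y+\rho y,\qquad W\triangleq\|y\|+\tfrac12\sigma^TM\sigma .$$
Since $Q\ge I$, we have $\rho\le1/\omega$ and $\|\rho y\|\le\omega$. As $\tau(t_0)=0$, there is $W_0>0$, independent of $\lambda$ and $k$, with $W(t_0)\le W_0$ on $\mathcal X$.

We work on the maximal interval starting at $t_0$ on which $W<2W_0$. There $y$ and $\dot y$ are bounded. By (2), the vector $\chi\triangleq(e_1,\dots,e_{n-1})$ satisfies
$$\tfrac12\tfrac{d}{dt}\|\chi\|^2\le-\|\chi\|^2+\|\chi\|\|y\| . \tag{13}$$
Hence $z,F,\Gamma,M,\dot M$ have bounds independent of $\lambda$ and $k$.

The matrix $J\triangleq Q^{-1/2}\Gamma Q^{1/2}$ has entries $\lambda^{i-j}\Gamma_{i,j}$. Fix $\lambda$ so large that $\|J-I\|\le\frac14$. Then $\rho\ge\theta/\omega$, where $\theta\triangleq\lambda^{-(m-1)/2}$.

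Where $y\ne0$, let $\nu\triangleq Q^{1/2}y/\|Q^{1/2}y\|$ and $H\triangleq Q^{-1/2}(I-\frac12\nu\nu^T)Q^{1/2}$. Then $\frac{d}{dt}(\rho y)=\rho H\dot y$ and $Hy=y/2$, so (6) gives $\dot u=k\rho QH\sigma$. Equation (3) becomes
$$M\dot\sigma=F-M\alpha\dot y+\rho MH\dot y-k\rho\,\Gamma QH\sigma .$$
With $\hat\sigma=Q^{1/2}\sigma$,
$$\sigma^T\Gamma QH\sigma=\hat\sigma^TJ\big(I-\tfrac12\nu\nu^T\big)\hat\sigma\ge\big(\tfrac12-\tfrac14\big)\|\hat\sigma\|^2\ge\tfrac14\|\sigma\|^2 .$$

Moreover, $\frac{d}{dt}\|y\|\le\|\sigma\|-\theta\omega$ and $\rho\|\dot y\|\le1+\|\sigma\|/\omega$. So, for some $L$ independent of $k$,
$$\dot W\le-\theta\omega+L\|\sigma\|-\Big(\frac{k\theta}{4}-L\Big)\frac{\|\sigma\|^2}{\omega}.$$
Take $k\theta/4\ge L+(L+1)^2/(2\theta)$, and use
$$(L+1)\|\sigma\|\le\frac{\theta\omega}{2}+\frac{(L+1)^2\|\sigma\|^2}{2\theta\omega}.$$
For a constant $\delta>0$, we obtain almost everywhere on $\{y\ne0\}$
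$$\dot W\le-\tfrac12\theta\omega-\|\sigma\|\le-2\delta\sqrt W .$$

The zeros of $y$ are handled by the usual crossing argument [13], [14]. If $y=0$ and $W>0$, then $\dot y=\sigma\neq0$, so the zero is isolated. Since $W$ is continuous, $\sqrt W+\delta t$ is non-increasing on every interval where $W>0$.

Hence $W\le W_0$ throughout. The signal $\tau=g^{-1}(x^{(n)}-h)$ and the integral in (6) are then bounded, and the solution exists for all time. Also $W=0$ for $t\ge t_0+\sqrt{W_0}/\delta$. From then on $y=\dot y=0$, and (13) gives $\chi\to0$. Thus $z\to0$. ∎

## Appendix D. Proof of Theorem 4

For (11) we have $\dot y=-h_0-g\tau$, so $\ddot y=-g(Kr+Cs)$. Put
$$c\triangleq C_2/C_1\in(0,1),\qquad\varepsilon^2\triangleq k_2/k_1,\qquad\mu_i\triangleq\alpha_i/k_2\le\alpha_i .$$
Write $y=C_1k_1^{-2}(p,q)$, and use $k_1(t-t_0)$ as the new time, again called $t$. Then
$$\begin{aligned}p''&=-v_1-v_2,&\qquad v_1&=\operatorname{sgn}p+p'+\varepsilon^2\mu_1p,\\ q''&=v_1,&v_2&=c\operatorname{sgn}q+\varepsilon^2q'+\varepsilon^4\mu_2q .\end{aligned} \tag{14}$$
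This system is odd. It therefore suffices to find, for every small $\varepsilon$, a non-zero solution whose state at some time $T>0$ is the negative of its initial state.

### The Initial Data

Let $\psi(\eta)\triangleq\sinh2\eta-2\sinh\eta$, and define $\ell>0$ by $\ell^2\psi(c)=9c^5/4$. We use three parameters $(\eta,w_1,q_1)$, ranging over a small closed ball centered at
$$\big(c,\ \ell(1-e^{-c}),\ 3c^2/2\big).$$
Put $w_0\triangleq\ell(e^\eta-1)$. At the center, $w_1^2/w_0^2=e^{-2c}$ lies strictly between $\frac{1-c}{1+c}$ and $1$. So on a small enough ball, the equations
$$p_1^2+2(1+c)p_0=w_0^2,\qquad p_1^2+2(1-c)p_0=w_1^2 \tag{15}$$
define continuous functions $p_0,p_1>0$. We may also assume $0<\eta<1$, $0<q_1<2$ and $p_1<w_0e^{-\eta}$, since these hold at the center.

Solve (14) with $\operatorname{sgn}q$ replaced by $1$, starting from
$$(p,p',q,q')(0)=(\varepsilon^2p_0,\,-\varepsilon p_1,\,0,\,q_1).$$
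All estimates below are uniform in the parameters, in $k_2\ge1$ and in $t\in[0,3]$.

### The Amplitude

Define $E$ and $w\ge0$ by $E=\frac12p'^2+|p|+cp=\frac12\varepsilon^2w^2$. As long as $E>0$ and $|p|,|q|,|q'|\le10$,
$$p''=-\operatorname{sgn}p-c-p'+O(\varepsilon^2),\qquad(p+q)''=-c+O(\varepsilon^2),\qquad E'=-p'^2+O(\varepsilon^2)|p'| . \tag{16}$$
The last equation gives $\sqrt E=O(\varepsilon)$, so $p'=O(\varepsilon)$ and $p=O(\varepsilon^2)$. The first then gives $(pp')'=\frac32p'^2-E+O(\varepsilon^3)$.

Hence $G\triangleq E+\frac23pp'=E+O(\varepsilon^3)$ satisfies $G'=-\frac23G+O(\varepsilon^3)$. Integrating this and the second equation of (16), we get
$$w=w_0e^{-t/3}+O(\varepsilon),\qquad q'=q_1-ct+O(\varepsilon). \tag{17}$$
For small $\varepsilon$, these estimates keep $E>0$ and $|p|,|q|,|q'|<10$, so they hold on all of $[0,3]$.

At a zero of $p$ we have $|p'|=\varepsilon w>0$. All switchings are thus transversal, and the solution is unique and continuous in the parameters.

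### The Half Period

Between consecutive zeros of $p$, the acceleration $p''$ is $-(1+c)+O(\varepsilon)$ if $p>0$, and $1-c+O(\varepsilon)$ if $p<0$. Such an arc lasts $2\varepsilon w/(1\pm c)+O(\varepsilon^2)$, respectively. A positive and a negative arc together contribute $4\varepsilon/(1-c^2)+O(\varepsilon^2)$ to $\int dt/w$. Thus, for $t$ in the $j$-th negative arc,
$$\frac{4\varepsilon j}{1-c^2}=\int_0^t\frac1w+O(\varepsilon)=\frac{3(e^{t/3}-1)}{w_0}+O(\varepsilon).$$

Take $j=\lfloor3(1-c^2)/(4\ell\varepsilon)\rfloor$. This arc lies at times $3\eta+O(\varepsilon)<3$. Along it, $p'$ increases strictly from a negative value to $\varepsilon w_0e^{-\eta}+O(\varepsilon^2)>\varepsilon p_1$. Let $T$ be the instant in this arc at which $p'=\varepsilon p_1$. It depends continuously on the parameters.

### The Matching Conditions

Consider the continuous map
$$\Phi_\varepsilon(\eta,w_1,q_1)\triangleq\Big(w(T)-w_1,\ \ q(T),\ \ \int_0^T(\varepsilon^{-2}p'^2-q'^2)\Big).$$
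By (16), $\int_0^Tp'^2=E(0)-E(T)+O(\varepsilon^3)$. By (17), $\Phi_\varepsilon$ therefore converges uniformly, as $\varepsilon\to0$, to
$$\Phi_0=\Big(\ell(1-e^{-\eta})-w_1,\ \ 3\eta\big(q_1-\tfrac32c\eta\big),\ \ \ell^2\psi(\eta)-\int_0^{3\eta}(q_1-ct)^2dt\Big).$$

Setting the first two components to zero determines $w_1$ and $q_1$, with non-zero partial derivatives $-1$ and $3\eta$. The third component then equals
$$\eta^3\big(\ell^2\psi(\eta)/\eta^3-9c^2/4\big).$$
This has a simple zero at $\eta=c$, because $\psi(\eta)/\eta^3=1+\eta^2/4+\cdots$ has non-negative Taylor coefficients. So $\Phi_0$ vanishes at the center of the ball, and its Jacobian $\mathcal J$ there is invertible.

Shrink the ball so that $\mathrm{id}-\mathcal J^{-1}\Phi_0$ maps it into the concentric ball of half the radius. For all small $\varepsilon$, the map $\mathrm{id}-\mathcal J^{-1}\Phi_\varepsilon$ then sends the ball into itself. By Brouwer's theorem it has a fixed point, which is a zero of $\Phi_\varepsilon$.

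### The Periodic Solution

At this zero, $w(T)=w_1$, $p'(T)=\varepsilon p_1$ and $p(T)<0$. So (15) gives $(p,p')(T)=-(p,p')(0)$.

From $q(0)=q(T)=0$ and (17), we get $q'=c(T/2-t)+O(\varepsilon)$. Thus $q$ increases on $[0,T/3]$, decreases on $[2T/3,T]$, and is positive in between. Hence $q>0$ on $(0,T)$, and we have a solution of (14) itself.

Since $p'v_1-q'v_2=\frac12\big((p'+q')^2-p'^2\big)'$, this solution satisfies
$$\Big(\tfrac12(p'+q')^2-\tfrac12p'^2-|p|-\tfrac12\varepsilon^2\mu_1p^2+c|q|+\tfrac12\varepsilon^4\mu_2q^2\Big)'=p'^2-\varepsilon^2q'^2 .$$
The right side has integral zero over $[0,T]$. Consequently $(p'+q')^2$ takes the same value at $0$ and $T$. The signs of $p'+q'$ at these times are opposite, so $q'(T)=-q'(0)$. The rule $(p,q)(t+T)=-(p,q)(t)$ now extends the solution periodically.

Return to the original variables, where $y=O(k_1^{-2})$ and $\dot y=O(k_1^{-1})$. Take $h_0=-\dot y(t_0)$ and $x^{(n-1)}(t_0)=-y(t_0)$, with all lower derivatives of $x$ initially zero. Define $x$ by $\sum_ja_jx^{(j)}=-y$, and put $\tau=-g^{-1}(\dot y+h_0)$. Then (11) holds, $\tau(t_0)=0$ and $\dot\tau=Kr+Cs$, so (4) holds as well. ∎
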